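# SMOOTHED ANALYSIS OF THREE-MODE ALTERNATING LEAST SQUARES BY MEANS OF RANDOM CONTINUATION

Claude

*Autonomous unpublished manuscript*

The TUCKALS3 algorithm of Kroonenberg and de Leeuw is considered for data consisting of an arbitrary array plus independent normal errors. The algorithm is run, with random trial replacements of its weakest components, along a random walk that ends at the data. With any prescribed probability, polynomially many steps lead to a point from which ordinary TUCKALS3 converges to a nondegenerate local maximum of the fit. Each further digit costs polynomially many steps, and no singular matrix is met. The bounds are polynomial, of high degree, in the size of the array and in the reciprocals of the relative error level and the failure probability. No low-rank structure is assumed. The result holds at all sizes for one component per mode. For more components it requires a size condition, which is met, for instance, with fixed numbers of components and large modes of comparable size.

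Key words: three-mode principal component analysis, alternating least squares, local maxima, smoothed analysis, continuation, rate of convergence.

## 1. Three-Mode Least Squares and Its Local Solutions

Tucker [1966] gave the three-mode principal component model its standard form, and Kroonenberg & de Leeuw [1980] showed how to fit it by alternating least squares. They did not expect a guarantee of global optimality, and Hillar & Lim [2013] have since shown the global problem to be NP-hard. What can reasonably be asked is that a local maximum of the fit be found, to any accuracy, in a moderate number of steps. The convergence analysis of 1980 stops short of this. It leaves open whether a limit point is a maximum or a saddle, whether there is only one, whether a singular matrix will halt the iteration, and how long the iteration takes.

Later work has answered parts of these questions. Uschmajew [2015] proved convergence to a single point for one component per mode. Xu [2018] and Li, Wang & Yang [2026] analyze convergence with several components. Convergence can be sublinear [Espig & Khachatryan, 2015], although for one component it is linear for almost all data [Hu & Li, 2018]. The latter result gives no polynomial bound on the rate, or on the time before that rate sets in. Fast convergence is known when the data contain a strong low-rank signal [Zhang & Xia, 2018; Lebeau, Chatelain & Couillet, 2025].

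General methods reach a point with a gradient below $\eta$, and a nearly semidefinite Hessian, in time polynomial in $1/\eta$ [Jin et al., 2017]. Such a point need not be near a local optimum. The distinction is a serious one. For quadratic programs it is NP-hard to get near a local optimum [Ahmadi & Zhang, 2022], and even an accurate stationary point is believed to be intractable [Fearnley et al., 2024].

Observed data contain error, and one may hope that this removes the bad cases. Smoothed analysis [Spielman & Teng, 2004] makes this hope precise by studying an arbitrary input under a small random perturbation. Earlier smoothed analyses of tensor decompositions perturb the factors of an array of low rank [Bhaskara et al., 2014]. In the sequel the observations themselves are perturbed, and the underlying array is arbitrary. We show that, for one component per mode or under the size condition of Section 2, a local maximum can then be computed to accuracy $\eta$ in a number of TUCKALS3 steps equal to a polynomial times $\log(1/\eta)$.

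## 2. The Description of the Model and the Data

For an $l\times m\times n$ array $Y$, let $\|Y\|$ be the euclidean norm, and let $Y_{(i)}$ be the matrix whose rows are indexed by mode $i$. A *state* is a triple $x=(G,H,E)$ of columnwise orthonormal matrices of orders $l\times s$, $m\times t$, and $n\times u$. We assume throughout that

$$s\le tu,\qquad t\le su,\qquad u\le st,$$

since otherwise the TUCKALS3 step is always singular. Put $U_1=GG'$, $U_2=HH'$, and $U_3=EE'$. The *fitted array* and the *fit* are

$$X=(U_1\otimes U_2\otimes U_3)Y,\qquad p(x;Y)=\|X\|^2=\|Y\|^2-\|Y-X\|^2 .$$

The $G$ substep of TUCKALS3 is

$$G\leftarrow PG(G'P^2G)^{-1/2},\qquad P=Y_{(1)}(U_2\otimes U_3)Y_{(1)}'. \tag{1}$$

A *sweep* consists of this substep and its analogs for $H$ and $E$. We count cost in sweeps, and assume exact arithmetic.

Let $\lambda_1(X)$ be the $s$th singular value of $X_{(1)}$. Its square is the smallest eigenvalue of $G'PG$. The corresponding unit vector in the span of $G$ is the *weakest component* of the first mode, and $G^-$ denotes an orthonormal basis for the rest of that span. We define $\lambda_2$, $\lambda_3$, $H^-$, and $E^-$ in the same way.

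The data are

$$Z=Z_0+\sigma N,\qquad \|Z_0\|\le1,\quad 0<\sigma\le1, \tag{2}$$

where $N$ has independent standard normal elements. The array $Z_0$ is arbitrary and is not known to the algorithm.

To state the size condition, let $d=ls+mt+nu+stu$, and

$$\Delta_1=l(tu-s+1)-3(s-1)tu-t^2-u^2,$$
$$\Delta_{12}=(l-s+1)(m-t+1)u-(ls+mt+nu).$$

Define $\Delta_2,\Delta_3,\Delta_{13},\Delta_{23}$ by permuting the modes. The *size condition with constant* $b\ge1$ is that

$$\text{all six numbers }\Delta\text{ are at least }d/b. \tag{3}$$

If $s,t,u$ are fixed and $l,m,n$ stay within a fixed ratio of each other, (3) holds with a fixed $b$ for all large sizes. The numbers of components may also grow: if $l=m=n$ and $s=t=u\le l/10$, then (3) holds with $b=6$. For $s=t=u=1$ we do not need (3), and we put $b=1$.

## 3. The TUCKALS3 Step as a Projection

The arrays whose three matrices $X_{(i)}$ have ranks exactly $s,t,u$ form a smooth manifold $\mathcal M$. For $X\in\mathcal M$, let $U_i$ and $W_i$ be the orthogonal projectors on the column space and the row space of $X_{(i)}$. Define

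$$\Pi_0V=(U_1\otimes U_2\otimes U_3)V,\qquad (\Pi_iV)_{(i)}=(I-U_i)V_{(i)}W_i\quad(i=1,2,3).$$

These four projectors are mutually orthogonal, and their sum $\Pi$ projects on the tangent space at $X$ [Koch & Lubich, 2010]. Put

$$r(X,Y)=\Pi(X)(Y-X).$$

On $\mathcal M$ the function $\frac12\|Y-X\|^2$ has gradient $-r$. Its Hessian is the symmetric operator $\mathcal Hv=-\Pi\,D_Xr[v]$ on the tangent space [Absil, Mahony & Sepulchre, 2008].

A straight line through $X$ with direction in the range of one $\Pi_i$ consists of arrays with ranks at most $s,t,u$. Near $X$ it is therefore a geodesic of $\mathcal M$, and differentiating the loss twice along it gives

$$\Pi_i\mathcal H\Pi_i=\Pi_i\qquad(i=0,1,2,3). \tag{4}$$

We call the operation

$$X\leftarrow X+\delta,\qquad \delta=\Pi_i(X)(Y-X), \tag{5}$$

*half-step* $i$. It lowers $\|Y-X\|^2$ by exactly $\|\delta\|^2$.

If $X\in\mathcal M$ is a fitted array, half-step 1 replaces $X_{(1)}$ by $Y_{(1)}W_1$, whose column space is that of $PG$. The column spaces of the other two modes cannot grow. Nor can they shrink, because applying $U_1$ returns $X$. Thus substep (1) is half-step 1 followed by half-step 0. As long as the fitted arrays lie in $\mathcal M$, a sweep consists of the half-steps $1,0,2,0,3,0$, and it raises the fit by the sum of their squared lengths.

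## 4. Towards an Algorithm

One might try to prove that errors make all stationary points well conditioned at once. Such an argument has to pay for the number of stationary points, and this number is exponential already for symmetric normal arrays with one component [Auffinger, Ben Arous & Černý, 2013]. We will only show that the point reached by the algorithm is well conditioned.

The idea is as follows. Let the data perform a random walk with $T$ steps of size $\tau$, and improve the solution after each step. On average a step of the walk does not lower the fit of the current solution. Since the fit is bounded, so is the expected sum of all improvements. With $T\tau^2$ held fixed, the average improvement is therefore of order $\tau^2$.

At a nearly flat point, a saddle, or a nearly singular point, a much larger improvement is available. Such points can thus occupy only a small fraction of the time. It remains to arrange that the observed data occur at a random time of the walk, and this can be done by generating the walk backwards from them.

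Several ingredients have precedents. Bürgisser & Cucker [2011] give a smoothed analysis of continuation for complex polynomial systems, where solution paths almost surely do not break. Paths of real maxima do break, and our argument does not follow a path. Devroye, Lugosi & Neu [2013] use the fact that the leader among random walks rarely changes. Beier & Vöcking [2006] show that perturbations isolate the global optimum of a discrete problem. Our treatment of saddles adapts the classical converse theorem for Gauss-Seidel iteration [Ostrowski, 1954].

## 5. The Continuation Algorithm

Let $0<\beta<1$ be the permitted probability of failure. With sufficiently large absolute constants $c$ and $\alpha$, put

$$\kappa=\frac{c\,lmn}{\sigma\beta},\qquad K=\lceil\kappa^{\alpha b}\rceil,\qquad T=K^{12},\qquad \tau=\kappa^{-2}T^{-1/2}. \tag{6}$$

*The walk.* Draw $J$ uniformly from $\{0,\dots,T-1\}$. Draw arrays $\xi_1,\dots,\xi_J$ with independent $N(0,\tau^2)$ elements, and put

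$$Y_j=Z-(\xi_{j+1}+\dots+\xi_J)\qquad(j=0,\dots,J).$$

Thus $Y_{j+1}=Y_j+\xi_{j+1}$ and $Y_J=Z$.

*The start.* Compute $x_0$ from $Y_0$ by any measurable rule, for instance Tucker's method.

*The rounds.* For $j=0,\dots,J-1$ form eight starts from $x_j$, one for each subset $S$ of the three modes. In each mode of $S$, replace the weakest component, as determined for $Y_j$, by an independent uniformly random unit vector orthogonal to the remaining components. From each start perform $K$ sweeps on $Y_{j+1}$. Let $x_{j+1}$ be the result with the highest fit. The run with $S$ empty is called the *unmodified run*.

*The final phase.* Apply ordinary TUCKALS3 to $Z$, starting from $x_J$. Write $(G_k,H_k,E_k)$ for the state after $k$ sweeps of this phase.

## 6. The Convergence of the Continuation Algorithm

**Theorem 1.** *Let $Z$ be as in (2). Suppose that either $s=t=u=1$, or the size condition (3) holds. With probability at least $1-\beta$, over the errors and the random choices of the algorithm, all substeps are defined and the following statements hold.*

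*(a) The final phase converges to a single state $\hat x=(\hat G,\hat H,\hat E)$, and*

$$\|G_k-\hat G\|+\|H_k-\hat H\|+\|E_k-\hat E\|\le(1-K^{-2})^k .$$

*(b) At the fitted array of $\hat x$ we have $r=0$, $\mathcal H\succeq I/(2K)$, and $\lambda_1,\lambda_2,\lambda_3\ge1/K$. In particular $\hat x$ is a local maximum of $p(\cdot\,;Z)$, which is strict apart from rotations of the component matrices.*

*(c) The fit satisfies $p(\hat x;Z)\ge p(x_0;Y_0)-1/\kappa$.*

*Thus $\hat x$ is obtained to accuracy $\eta<1$ in at most $8K^{13}+\lceil K^2\log(1/\eta)\rceil$ sweeps. For fixed $b$, the number $K$ is polynomial in $lmn/(\sigma\beta)$.*

The proof rests on five lemmas. The first is proved here, and the others in the Appendix. We use the thresholds

$$\varepsilon=\kappa^4\tau,\qquad \gamma=\kappa^{-10b},\qquad \mu=\gamma^2/\kappa^4 .$$

In the *forward process*, $Y_0$ has the distribution (2), and $J,\xi_1,\dots,\xi_T$ are drawn independently of it. The rounds are carried out on $Y_j=Y_0+\xi_1+\dots+\xi_j$ for all $j\le T$. The *gain* of a round is

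$$g_{j+1}=p(x_{j+1};Y_{j+1})-p(x_j;Y_{j+1})\ge0 .$$

We call a pair $(x,Y)$ *calm* if a round started from it, with a fresh increment, has probability at most $1/\kappa$ of a gain above $\varepsilon^2$.

**Lemma 2.** *(a) Up to time $J$, the algorithm and the forward process have equivalent distributions, at total variation distance at most $1/\kappa$. In both, all fitted arrays occurring in the runs almost surely lie in $\mathcal M$.*

*(b) In the forward process $(x_J,Y_J)$ is calm with probability at least $1-\kappa^{-2}$.*

*Proof.* (a) Given $J$ and the increments, $Y_0$ is normal with covariance $\sigma^2I$ in both processes. The two means differ by $\xi_1+\dots+\xi_J$. The distributions are therefore equivalent, and their distance is at most

$$\mathbb E\|\xi_1+\dots+\xi_J\|/\sigma\le\tau\sqrt{T\,lmn}/\sigma\le1/\kappa .$$

The states are generated from the walk by the same rules in both processes.

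Now fix the start of a run. The successive projectors and fitted arrays are rational functions of the data. A generic $s\times t\times u$ core has full rank in all three modes. If the data are built from such a core and the starting components, the run stays at one point of $\mathcal M$. Hence the data for which a rank drops lie in a proper algebraic set. The fresh increment almost surely avoids this set.

(b) For all $j\le T$ we have $\mathbb E\|Y_j\|^2\le3lmn\le\kappa$. If $X_j$ is the fitted array of $(x_j,Y_j)$, then

$$p(x_{j+1};Y_{j+1})\ge p(x_j;Y_j)+2\langle X_j,\xi_{j+1}\rangle+g_{j+1}. \tag{7}$$

The middle term has mean zero. Summing gives

$$\sum_{j<T}\mathbb E\,g_{j+1}\le\mathbb E\|Y_T\|^2\le\kappa .$$

Thus $\mathbb E\,g_{J+1}\le\kappa/T=\kappa^5\tau^2$. At a pair that is not calm, the conditional expected gain is at least $\varepsilon^2/\kappa=\kappa^7\tau^2$. This proves (b). ∎

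To deal with singularities we need one property of the data. We call $Y$ *regular* if $\|Y\|\le\kappa$ and the following two statements hold for every ordering of the modes. In them $G^-,H^-,H,E$ range over all columnwise orthonormal matrices with $s-1,t-1,t,u$ columns.

(R1) The array $((I-G^-G^{-\prime})\otimes(I-H^-H^{-\prime})\otimes EE')Y$ has norm above $\gamma$.

(R2) Let $W_2$ project on any $t$-dimensional subspace of the span of $G^-\otimes E$. Let $W_3$ project on any $u$-dimensional subspace of the span of $G^-\otimes H$. Then at least one of

$$((I-G^-G^{-\prime})\otimes HH'\otimes EE')Y,\qquad (I-HH')Y_{(2)}W_2,\qquad (I-EE')Y_{(3)}W_3$$

has norm above $\gamma$. If no such subspaces exist, nothing is required.

For $s=t=u=1$ we instead call $Y$ regular if $\gamma<\|Y\|\le\kappa$.

**Lemma 3.** *Under the assumptions of Theorem 1, each $Y_j$ of the forward process is regular with probability at least $1-7/\kappa$.*

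In the next three lemmas $X$ is the fitted array of $(x,Y)$.

**Lemma 4.** *If $(x,Y)$ is calm and $Y$ is regular, then $\lambda_i(X)\ge\mu$ for $i=1,2,3$.*

**Lemma 5.** *If $(x,Y)$ is calm, $\|Y\|\le\kappa$, and all $\lambda_i(X)\ge\mu$, then*

$$\|r(X,Y)\|\le K^{-5},\qquad \mathcal H\succeq I/K. \tag{8}$$

**Lemma 6.** *If $\|Y\|\le\kappa$, all $\lambda_i(X)\ge\mu$, and (8) holds, then TUCKALS3 on $Y$, started at $x$, is defined at every step. It satisfies (a) and (b) of Theorem 1, with $Y$ in place of $Z$.*

*Proof of Theorem 1.* Consider first the forward process. Outside an event of probability $8/\kappa$, the pair $(x_J,Y_J)$ is calm and $Y_J$ is regular. Lemmas 4, 5, and 6 then give (a) and (b) for the data $Y_J$.

The sum over $j<J$ of the middle terms in (7) has mean zero and variance at most $4T\tau^2\kappa=4\kappa^{-3}$. It is therefore below $-1/\kappa$ with probability at most $4/\kappa$. Since the final phase does not lower the fit, (c) follows.

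By Lemma 2(a) the algorithm itself, in which $Y_J=Z$, fails with probability at most $13/\kappa\le\beta$. ∎

The hypotheses of Lemma 6 involve only the data and the current state. Success can therefore be verified before the final phase begins.

## 7. Special Cases: One Component and the Tucker2 Model

For $s=t=u=1$, TUCKALS3 is the higher-order power method, and its stationary points are the singular vector triples of the array. Theorem 1 then holds for all $l,m,n$, with a polynomial of absolute degree. A locally best rank-one approximation of any normally perturbed real array, and with it a real singular vector triple, can thus be computed in smoothed polynomial time.

The Tucker2 model reduces only the first two modes. Its arrays automatically have rank at most $st$ in the third mode, so for $n\ge st$ it coincides with the Tucker3 model with $u=st$. Whenever (3) holds for this $u$, Theorem 1 yields a nondegenerate local solution of the Tucker2 problem.

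## 8. An Example Outside Component Analysis

The argument of Lemma 2 uses little that is special to three-mode data. We illustrate this with discrete local search. Let $\mathcal S\subset\{0,1\}^\nu$, and let each $x\in\mathcal S$ have a list of neighbors in $\mathcal S\setminus\{x\}$. We seek an $x$ for which $z'x$ is larger than at all its neighbors.

**Theorem 7.** *Let $z\in\mathbb R^\nu$ be distributed as in (2). Construct the walk $y_0,\dots,y_J=z$ and the start as in Section 5, with $\kappa=c\nu/(\sigma\beta)$, $T=\lceil\kappa^8\rceil$, and $\tau=\kappa^{-2}T^{-1/2}$. In each round, keep moving to a neighbor that improves the current objective by at least $\tau$, as long as there is one. With probability at least $1-\beta$, at most $\kappa^9$ lists are searched and $x_J$ is a strict local maximum for $z$.*

*Proof.* As in Lemma 2(a) we may pass to the forward process at a cost of $1/\kappa$ in probability. The expected sum of the gains is then $\mathbb E(y_T'x_T-y_0'x_0)\le\kappa$.

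Suppose some neighbor of $x_j$ is at least as good as $x_j$ for $y_j$. Its distance from $x_j$ is at least 1. With probability above $1/7$ it is therefore better by $\tau$ for $y_{j+1}$, and the round gains at least $\tau$. Hence this situation occurs at time $J$ with probability at most $7\kappa/(\tau T)\le7/\kappa$.

The expected number of moves is at most $\kappa/\tau\le2\kappa^7$. There are thus more than $\kappa^8$ moves with probability at most $2/\kappa$. Each round searches one more list than it makes moves. ∎

With normally perturbed edge weights, this gives a smoothed polynomial algorithm for a locally maximal cut in any graph. For the ordinary flip algorithm a polynomial bound was proved for complete graphs by Angel et al. [2017]. The bounds of Etscheid & Röglin [2017] and Chen et al. [2020] for general graphs are superpolynomial. Theorem 7 concerns a different algorithm, and does not improve their bounds for that one.

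## 9. Final Remarks

For data with normal errors, and under the stated condition on the sizes, the continuation removes the four difficulties listed in Section 1. The limit is a maximum, it is a single point, no singularity occurs, and the time is polynomial.

The result has limitations. The maximum need not be global. The degree of the polynomial is large, and (6) is not a recommendation for practice. We have not proved a polynomial bound for TUCKALS3 started directly on $Z$. Finally, with several components, modes of very unequal size are in general not covered with a fixed $b$. The size condition enters only through Lemma 3, and we do not know whether it can be dropped.

## Appendix

Absolute constants are absorbed in a factor $\kappa$ by taking $c$ large. We write $A\lesssim B$ if $A\le\mu^{-C}B$ for an absolute constant $C$. Note that $\kappa\le\mu^{-1}\le\kappa^{24b}$. The constant $\alpha$ is chosen last, so large that each of the finitely many factors hidden in $\lesssim$ is at most $K^{1/10}$. Also $\varepsilon=\kappa^2K^{-6}\le\mu^2$.

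Consider a round started at a calm pair, with increment $\xi$ and gain $g$. Call its outcome *quiet* if $g\le\varepsilon^2$, $\|\xi\|\le\varepsilon$, and all fitted arrays of the runs lie in $\mathcal M$. This has probability at least $1-2/\kappa$. Hence every event of probability at least $1/8$ contains a quiet outcome.

### Proof of Lemma 3

Write $Y=Y_j$. By Markov's inequality $\|Y\|>\kappa$ has probability at most $1/\kappa$. The elements of $Y$ are independent normal variables with a common variance of at least $\sigma^2$. For a fixed orthogonal projector $\Omega$ of rank $k$, bounding the density of each of $k$ coordinates gives

$$\Pr(\|\Omega Y\|\le3\gamma)\le(3\gamma/\sigma)^k\le(\kappa\gamma)^k. \tag{9}$$

With $\Omega=I$ this settles the case $s=t=u=1$.

The three expressions in (R2) are the images of $Y$ under mutually orthogonal projectors. Their sum $\Omega$ has rank

$$k=(l-s+1)tu+(m-t)t+(n-u)u .$$

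It is a polynomial of bounded degree in five columnwise orthonormal matrices. These are $G^-$, $H$, $E$, and the coordinates of bases for the two subspaces. Together they have

$$D=l(s-1)+mt+nu+2(s-1)tu\le2d$$

elements, and $k-D=\Delta_1\ge d/b$.

In the spectral norm these matrices have a net of mesh $\gamma/\kappa^2$ with at most $(3\kappa^2/\gamma)^D$ points. In that norm $\Omega$ is Lipschitz with an absolute constant. If $\|Y\|\le\kappa$ and (R2) fails, then $\|\Omega Y\|\le3\gamma$ at some point of the net. By (9) this has probability at most

$$\kappa^{4D}(\kappa\gamma)^{k-D}\le\kappa^{8d}(\kappa\gamma)^{d/b}\le\kappa^{-d}.$$

For (R1) the same calculation applies with $k=(l-s+1)(m-t+1)u$ and $D\le ls+mt+nu$, so that $k-D\ge\Delta_{12}\ge d/b$. There are six conditions in all. ∎

### Proof of Lemma 4

a. For a nonempty set $S$ of modes, form $B_S$ from $Y$ by applying $I-G^-G^{-\prime}$, or its analog, in each mode of $S$, and $U_i$ in the other modes. We show that

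$$\lambda_i(X)\le\gamma/\kappa^2\ \text{ for all } i\in S\quad\Longrightarrow\quad\|B_S\|\le\gamma. \tag{10}$$

Let $B$ be a matrix with $k$ rows, and let $v$ be a uniformly random unit vector in $\mathbb R^k$. The component of $v$ along the first left singular vector shows that $\|v'B\|\ge\|B\|/(Ck)$ with probability at least $1/2$, for an absolute $C$. Apply this once for each mode of $S$. With probability at least $1/8$, the block of the new core that belongs to all the new components has norm at least $\|B_S\|/\kappa$.

Removing the old components lowers the fit by at most $\sum_{i\in S}\lambda_i^2$. Passing from $Y$ to $Y+\xi$ with $\|\xi\|\le\varepsilon$ changes any fit by at most $3\kappa\varepsilon$. Sweeps do not lower the fit. If (10) were false, some quiet outcome would therefore have

$$g\ge\gamma^2/\kappa^2-3\gamma^2/\kappa^4-6\kappa\varepsilon>\varepsilon^2,$$

which is impossible.

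For $s=t=u=1$ the three $\lambda_i$ are equal and $B_{\{1,2,3\}}=Y$, so the lemma follows. Otherwise (10) and (R1) show that at most one mode has $\lambda_i\le\gamma/\kappa^2$.

b. For any state and data put $A_i=(I-U_i)Y_{(i)}X_{(i)}'$. Since $U_iY_{(i)}X_{(i)}'=X_{(i)}X_{(i)}'$ and $A_i=A_iU_i$,

$$\sqrt2\,\|A_i\|=\|Y_{(i)}X_{(i)}'-X_{(i)}Y_{(i)}'\|. \tag{11}$$

Take a quiet outcome, and consider the first sweep of the unmodified run. Each of its half-steps has length at most $\varepsilon$. Just before half-step $i$ we have $A_i=\delta_{(i)}X_{(i)}'$, which has norm at most $2\kappa\varepsilon$. The array at that moment is within $5\varepsilon$ of the original $X$, and the data are within $\varepsilon$ of $Y$. The matrix on the right of (11) is bilinear in $X$ and $Y$. At the original pair we thus have

$$\|A_i\|\le\kappa^2\varepsilon\qquad(i=1,2,3). \tag{12}$$

c. Suppose that, say, $\lambda_1<\mu$. By part a, $\lambda_2$ and $\lambda_3$ exceed $\gamma/\kappa^2$. Let

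$$X^-=(G^-G^{-\prime}\otimes U_2\otimes U_3)Y,$$

so that $\|X-X^-\|=\lambda_1<\mu$. The matrices $X^-_{(2)}$ and $X^-_{(3)}$ have ranks $t$ and $u$, and their nonzero singular values are at least $\gamma/(2\kappa^2)$. The projectors $W_2$ and $W_3$ on their row spaces are of the kind occurring in (R2). By (12),

$$\|(I-U_i)Y_{(i)}W_i\|\le\frac{2\kappa^2}{\gamma}\,(\kappa^2\varepsilon+\kappa\mu)\le\gamma\qquad(i=2,3).$$

Also $\|B_{\{1\}}\|\le\gamma$ by (10). Together these inequalities contradict (R2). ∎

### The Linearized Iteration

Fix $X_*\in\mathcal M$ and $Y_*$, both of norm at most $\kappa$, with all $\lambda_i(X_*)\ge\mu$. From now on $\Pi_i$, $\Pi$, and $\mathcal H$ without arguments refer to this pair.

For any array $X$ within $\mu/4$ of $X_*$, define $U_i(X)$ and $W_i(X)$ from the leading $s$, $t$, or $u$ eigenvalues of $X_{(i)}X_{(i)}'$ and $X_{(i)}'X_{(i)}$. These eigenvalues are separated from the others by at least $\mu^2/2$. By the contour integral formula for spectral projectors, $\Pi_i(X)$ and $r(X,Y)$ extend smoothly to this ball. For $\|Y-Y_*\|\le1$ their first and second derivatives are $\lesssim1$.

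Let $\rho\le K^{-2}$. Consider half-steps for data $Y$ within $\rho$ of $Y_*$, during which the arrays stay within $\rho$ of $X_*$. These arrays lie in $\mathcal M$. Put $w=\Pi\,r(X,Y)$. Since $r=\Pi(X)r$ and $\delta=\Pi_i(X)r$,

$$\|r-w\|+\|\delta-\Pi_iw\|\lesssim\rho\|r\|,\qquad\text{and hence}\qquad\|r\|\le2\|w\|. \tag{13}$$

Integrating $D_Xr$ along the half-step shows that the new value $w^+$ satisfies

$$\|w^+-(I-\mathcal H\Pi_i)w\|\lesssim\rho\|w\|. \tag{14}$$

Call the half-steps $0,1,0,2,0,3$ a *cycle*. Let $M$ be the corresponding product of the six operators $I-\mathcal H\Pi_i$ on the tangent space. If $w_k$ is the value of $w$ after $k$ cycles, then

$$\|w_{k+1}-Mw_k\|\lesssim\rho\|w_k\|. \tag{15}$$

Each index $i$ occurs in a cycle, and $\Pi_i(X)(Y-X)$ is Lipschitz in $X$. At the start of a cycle we therefore have

$$\|r\|\lesssim\text{the sum of the lengths of its six half-steps}. \tag{16}$$

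If $\mathcal H$ is nonsingular, put $q(w)=\langle w,\mathcal H^{-1}w\rangle$. By (4),

$$q((I-\mathcal H\Pi_i)w)=q(w)-\|\Pi_iw\|^2 .$$

Each factor of $M$ changes its argument $w$ by $\lesssim\|\Pi_iw\|$, and the $\Pi_i$ sum to the identity on the tangent space. So the reasoning of (16) applies to the linear iteration as well, and

$$q(Mw)\le q(w)-\theta\|w\|^2\qquad\text{for some }\theta\gtrsim1. \tag{17}$$

### Proof of Lemma 5

Take $(X_*,Y_*)=(X,Y)$. The unmodified run may be regarded as starting at $X$ with data $Y+\xi$. It then consists of $K$ cycles and a last half-step 0. Its first half-step only recomputes the core, and has length at most $\|\xi\|$. For a quiet outcome we thus have

$$\sum\|\delta\|^2\le2\varepsilon^2,\qquad \sum\|\delta\|\le\rho:=4\sqrt K\,\varepsilon\le K^{-2}.$$

Applying (16) to the first cycle gives $\|r(X,Y)\|\lesssim\varepsilon$, which proves the first part of (8). It follows that $\|w\|\lesssim\rho$ throughout the run, so the errors in (13)–(15) are $\lesssim K\varepsilon^2$.

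In some cycle the squared lengths sum to at most $2\varepsilon^2/K$. By (16) there is thus a $k<K$ with $\|w_k\|\lesssim\varepsilon/\sqrt K$.

Suppose that $\mathcal H\succeq I/K$ is false. We will find a unit vector $v$ in the complexified tangent space, depending only on $(X,Y)$, such that every quiet outcome satisfies

$$|v^*w_0|\lesssim\varepsilon/\sqrt K+K^2\varepsilon^2. \tag{18}$$

a. Suppose $\mathcal H$ has an eigenvalue of absolute value at most $1/K$, and let $v$ be a corresponding eigenvector. By (13) and (14), a half-step changes $v^*w$ by $\lesssim\|\delta\|/K+K\varepsilon^2$. Summing over the first $k$ cycles gives (18).

b. Otherwise $\mathcal H$ is nonsingular and has a negative eigenvalue. Choose $w$ with $q(w)<0$. By (17), $M^jw$ does not tend to zero. Hence $M$ has an eigenvalue of modulus at least 1, and we let $v$ be a corresponding left eigenvector. By (15), a cycle lowers $|v^*w|$ by an amount $\lesssim K\varepsilon^2$. Again (18) follows.

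The right side of (18) is $\lesssim\tau/\sqrt K$. Every quiet outcome therefore has $|v^*w_0|<\tau/10$.

On the other hand, $w_0=r(X,Y)+\Pi\xi$. The real or the imaginary part of $v^*w_0$ is thus normal with variance at least $\tau^2/2$. It follows that $|v^*w_0|\ge\tau/10$ with probability above $1/2$. This event contains a quiet outcome, which is a contradiction. ∎

### Proof of Lemma 6

Take $(X_*,Y_*)=(X,Y)$ and $\rho=K^{-2}$. The iteration is a succession of cycles, the very first half-step being zero. By (8), $\|w\|_q=q(w)^{1/2}$ is a norm, and

$$\|w\|\lesssim\|w\|_q\le\sqrt K\,\|w\| .$$

As long as the arrays stay within $\rho$ of $X$, (15) and (17) give

$$\|w_{k+1}\|_q\le(1-K^{-1.1}+K^{-1.4})\|w_k\|_q\le(1-K^{-2})\|w_k\|_q .$$

We have $\|w_0\|_q\le K^{-4.5}$, and each half-step has length at most $\|r\|\le2\|w\|$. The half-steps of the cycle starting at $w_k$ thus have lengths

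$$\lesssim K^{-4.5}(1-K^{-2})^k .$$

Their sum over all $k$ is $\lesssim K^{-2.5}$, and hence below $\rho/2$. By induction the arrays never leave the ball. All substeps are therefore defined, and the arrays converge to some $\hat X\in\mathcal M$ with $r(\hat X,Y)=0$ and all $\lambda_i(\hat X)\ge\mu/2\ge1/K$.

Extend the Hessian by the identity on the normal space. The resulting operator is Lipschitz in $X$ with a constant $\lesssim1$. Its smallest eigenvalue at $\hat X$ is thus at least $K^{-1}-K^{-1.9}\ge1/(2K)$. So $\hat X$ is a strict local minimum of the loss on $\mathcal M$.

It remains to consider the component matrices. Substep (1) replaces $G$ by the orthonormal polar factor of

$$PG=G(G'PG)+(I-GG')PG .$$

The first term has polar factor $G$ and singular values at least $\mu^2/4$. The second has norm at most $\kappa\|\delta\|$, where $\delta$ is the corresponding half-step 1. The change in $G$ is therefore $\lesssim\|\delta\|$, and the same holds for $H$ and $E$. The changes after sweep $k$ sum to $\lesssim K^{-2.5}(1-K^{-2})^k$, which proves (a).

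States near the limit $\hat x$ have fitted arrays in $\mathcal M$ near $\hat X$. Such an array equals $\hat X$ only if the three component spaces are those of $\hat x$. This completes the proof of (b). ∎
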